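# SOLVING TRUST-REGION SUBPROBLEMS WITH FIXED-RANK COUPLING: THE HARD CASE DECIDES THE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single trust-region subproblem (TRS) can be solved globally via an eigenvalue problem, and its so-called hard case needs only a small additional step. We study arbitrarily many TRSs, of arbitrary sizes, coupled by a Hessian term of fixed rank. Call a block critical if it has a hard case with exactly two solutions. We give a deterministic algorithm that finds a global minimizer to accuracy $\varepsilon$ in time $2^k$ times a polynomial in the input size and $\log(1/\varepsilon)$, where $k$ is the number of critical blocks. Conversely, copies of any one critical block with rank-one coupling give an NP-hard problem. More generally, fix a polynomial on a compact semialgebraic set, and couple copies of it by a quadratic whose Hessian is a nonnegative multiple of the identity plus a matrix of fixed rank. We prove that this problem is solvable in polynomial time if the proximal subproblem of one block never has exactly two solutions, and is NP-hard otherwise. The main tools are a second-order Shapley–Folkman theorem and a rational approximation of TRS solutions obtained from their eigenvalue formulation.

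**Key words.** Trust-region subproblem, hard case, separable nonconvex optimization, Shapley–Folkman lemma, two-piece property, complexity dichotomy

**AMS subject classifications.** 65K05, 68Q25, 90C20, 90C26

## 1. Introduction.

The trust-region subproblem (TRS) asks for a global solution of

$$\underset{\|p\|_B\le\Delta}{\text{minimize}}\quad g^\top p+\tfrac12p^\top Ap, \tag{1.1}$$

with $A$ symmetric, $B\succ0$, $\Delta>0$ and $\|p\|_B^2=p^\top Bp$. Building on Gander, Golub and von Matt [11], Adachi, Iwata, Nakatsukasa and Takeda [1] solve this nonconvex problem through the rightmost eigenpair of one $2n\times2n$ pencil. They close by proposing extensions to other problems of trust-region type.

An extra step is needed in the *hard case*, in which $A+\lambda_*B$ is singular at the optimal multiplier $\lambda_*$. The solution set is then a translate of the null space of $A+\lambda_*B$, intersected with the ellipsoid if $\lambda_*=0$ and with its boundary if $\lambda_*>0$. It can have exactly two points only if

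$$\text{the smallest eigenvalue of }B^{-1}A\text{ is negative and simple.} \tag{1.2}$$

Under (1.2), the choice $g=0$ does give exactly two solutions. We call a TRS satisfying (1.2) *critical*.

This paper asks what remains of the tractability of (1.1) when many such problems interact. With $p=(p_1,\dots,p_N)$, we consider

$$\underset{\|p_j\|_{B_j}\le\Delta_j,\ j=1,\dots,N}{\text{minimize}}\quad\sum_{j=1}^N\Big(g_j^\top p_j+\tfrac12p_j^\top A_jp_j\Big)+\tfrac12p^\top Ep,\qquad\operatorname{rank}E\le m, \tag{1.3}$$

where $E$ is symmetric and possibly indefinite. For example, (1.3) arises when a limited-memory Hessian $\gamma I+E$, as in [7], is combined with a separate trust region for each group of variables.

Existing approaches to (1.3) fall into three groups.

1. *Methods for few quadratic constraints.* The algorithms of Barvinok [4], Grigoriev and Pasechnik [12] and Bienstock [6] take polynomial time for fixed $N$, with an exponent that grows with $N$. An eigenvalue method for two constraints is given in [19].
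2. *Convexification.* The Shapley–Folkman lemma [21] bounds the error made by convexifying the blocks in terms of the nonconvexity of about $m$ of them [2, 23]. This error does not vanish.
3. *Low-rank methods.* A quadratic whose entire Hessian has fixed rank can be minimized over a box in polynomial time [13]. For Hessians $-I+E$, the problem is already NP-hard with $m=1$, by the classical reduction of Sahni [18].

The last fact suggests that (1.3) is intractable for large $N$. We show that critical blocks are the only cause of this difficulty. An interval with a strictly concave objective is the smallest such block.

THEOREM 1.1. *Fix $m$, and let $k$ be the number of critical blocks in* (1.3).

(a) *There is a deterministic algorithm that, given rational data and $\varepsilon\in(0,1)$, returns a feasible point of* (1.3) *whose value is within $\varepsilon$ of the global minimum. Its bit complexity is $2^k$ times a polynomial in the input size and $\log(1/\varepsilon)$.*

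(b) *Fix any rational critical $(A,B,\Delta)$. The task in* (a) *is NP-hard for instances in which every block has these data, $g=0$, and $E\succeq0$ has rank one. Unless the exponential time hypothesis fails, $2^k$ cannot be replaced by $2^{o(k)}$.*

Neither the number nor the sizes of the blocks are restricted. We have $k=0$ if $A_j=\gamma_jB_j$ and every block has dimension at least two. We also have $k=0$ for all complex Hermitian blocks, because each eigenvalue is doubled in real coordinates.

The role of the two-solution hard case is not specific to ellipsoids or to quadratics. Fix a nonempty compact semialgebraic set $S\subset\mathbb R^n$ and a polynomial $q$, both defined over $\mathbb Q$, and consider

$$\underset{x\in S^N}{\text{minimize}}\quad\sum_{j=1}^Nq(x_j)+g^\top x+\tfrac12x^\top(\gamma I+E)x,\qquad\gamma\ge0,\quad\operatorname{rank}E\le m. \tag{1.4}$$

The input consists of $N$ and rational $g,\gamma,E,\varepsilon$. We say that $(S,q)$ *has a two-point hard case* if, for some $\gamma>0$ and $w\in\mathbb R^n$, the function $q(x)+w^\top x+\frac\gamma2\|x\|^2$ has exactly two global minimizers on $S$.

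THEOREM 1.2.

(a) *If $(S,q)$ has no two-point hard case, then for every fixed $m$, problem* (1.4) *can be solved to accuracy $\varepsilon$ in deterministic time polynomial in the input size and $\log(1/\varepsilon)$.*

(b) *If $(S,q)$ has a two-point hard case, this task is NP-hard, even when $E\succeq0$ has rank one.*

Thus, unless P = NP, a test on a single block decides the complexity of (1.4). The tractable side contains the convex problems, and also nonconvex ones such as least squares over unit-modulus variables with a fixed number of equations.

Section 2 describes the structure of optimal solutions. Section 3 approximates the local minimizers of a block by rational functions, and Section 4 assembles the algorithm. Section 5 proves hardness and completes the dichotomy. Section 6 compares the results with earlier methods.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{epi}f$ for the epigraph of $f$. The empty set counts as connected. Polynomials are encoded densely, and $m\ge1$ is a constant throughout.

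We use the following facts [5, Chs. 11–14]. If the total number of variables is fixed, each of these tasks takes polynomial time:

- eliminating the quantifiers of a first-order formula over $\mathbb R$, with output degrees bounded in terms of the input degrees and the number of variables;
- listing the sign vectors realized by a family of polynomials;
- deciding whether a semialgebraic set is empty, and if not, finding an algebraic point in it;
- approximating the value of a rational function at that point to a given number of bits.

## 2. Local minimizers of the blocks.

We treat (1.3) and (1.4) as instances of

$$\text{minimize}\ \ \sum_{j=1}^Nq_j(x_j)+\varphi_0(z)\quad\text{subject to}\quad x_j\in S_j,\ \ z=\sum_{j=1}^NU_jx_j\in\mathbb R^m,\ \ \varphi_i(z)\le0\ \ (1\le i\le s), \tag{2.1}$$

where the $\varphi_i$ are arbitrary polynomials. To obtain this form, factor $E=U^\top CU$ over $\mathbb Q$ with $U=[U_1,\dots,U_N]$, and set $\varphi_0(z)=\frac12z^\top Cz$ and $s=0$.

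A block $(S,q,U)$ enters (2.1) only through its value function

$$f(z)=\min\{q(x):x\in S,\ Ux=z\}. \tag{2.2}$$

This function is lower semicontinuous, bounded on the compact set $US$, and $+\infty$ elsewhere. A point $z\in US$ is a *strict local minimizer* of $f+\langle h,\cdot\rangle$ if this function is strictly larger at all other points near $z$.

**2.1. A second-order Shapley–Folkman theorem.** The Shapley–Folkman lemma puts all but a few blocks at extreme points, but the remaining blocks may be infeasible. The next theorem keeps every block feasible.

THEOREM 2.1. *Let $f_1,\dots,f_N$ be functions of the form* (2.2)*, let $b\in\mathbb R^m$, and let $K>0$. For almost every $c=(c_1,\dots,c_N)\in(\mathbb R^m)^N$, the function*

$$\Phi_c(z_1,\dots,z_N)=\sum_j\big(f_j(z_j)+\langle c_j,z_j\rangle\big)+\frac K2\Big\|\sum_jz_j-b\Big\|^2$$

*has a unique minimizer $z^*$ with the following property. Put $y=K(\sum_jz_j^*-b)$. Then for all but at most $m$ indices $j$, the point $z_j^*$ is a strict local minimizer of $f_j+\langle y+c_j,\cdot\rangle$.*

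*Proof.* The function $V(c)=\min\Phi_c$ is finite and concave, and every minimizer of $\Phi_c$ is a supergradient of $V$ at $c$. By Alexandrov's theorem [24, Thm. 14.25], for almost every $c$ there are $z^*$ and a symmetric $Q\succeq0$ such that

$$V(c-u)=V(c)-\langle z^*,u\rangle-\tfrac12u^\top Qu+o(\|u\|^2), \tag{2.3}$$

and every supergradient at $c-u$ equals $z^*+Qu+o(\|u\|)$. Fix such a $c$. Then $z^*$ is the unique minimizer of $\Phi_c$.

Define $e_j(w)=f_j(z_j^*+w)-f_j(z_j^*)+\langle y+c_j,w\rangle$, so that

$$D(v):=\Phi_c(z^*+v)-\Phi_c(z^*)=\sum_je_j(v_j)+\frac K2\Big\|\sum_jv_j\Big\|^2. \tag{2.4}$$

Since $D\ge0$, varying a single block gives

$$e_j(w)\ge-\tfrac K2\|w\|^2. \tag{2.5}$$

From $\Phi_{c-u}(z^*+v)\ge V(c-u)$ and (2.3) we obtain, uniformly in $v$,

$$D(v)\ge\langle u,v\rangle-\tfrac12u^\top Qu-o(\|u\|^2). \tag{2.6}$$

Taking $u$ to be a small fixed multiple of $v$ shows that, for some $\kappa>0$,

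$$D(v)\ge\kappa\|v\|^2\quad\text{for all small }v. \tag{2.7}$$

Suppose that $z_j^*$ is not a strict local minimizer. Then there are nonzero vectors $w^{(i)}\to0$ with $e_j(w^{(i)})\le0$, and we may assume that $w^{(i)}/\|w^{(i)}\|$ tends to a unit vector $s_j$. We claim that block $j$ can move in *both* directions along $s_j$ at negligible cost. Precisely, there are vectors $w_j(t)$ with

$$w_j(t)=ts_j+o(t),\qquad e_j(w_j(t))\le o(t^2)\qquad\text{as }t\to0\text{ from either side.} \tag{2.8}$$

Let $\bar v$ have $s_j$ in block $j$ and zeros elsewhere. Apply (2.6) with $v$ equal to $w^{(i)}$ in block $j$ and zero elsewhere, and with $u=\|w^{(i)}\|\bar u$. Dividing by $\|w^{(i)}\|^2$ and passing to the limit gives

$$\langle\bar u,\bar v\rangle-\tfrac12\bar u^\top Q\bar u\le K/2\qquad\text{for every }\bar u.$$

Hence $\bar v$ is orthogonal to the null space of $Q$, so $\bar v=Q\bar u$ for some $\bar u$. For this $\bar u$ the inequality reads $\bar u^\top Q\bar u\le K$.

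Let $z^*+v(t)$ minimize $\Phi_{c-t\bar u}$. The expansion of the supergradients gives $v(t)=t\bar v+o(t)$, and (2.3) gives

$$D(v(t))=t\langle\bar u,v(t)\rangle-\tfrac12t^2\bar u^\top Q\bar u+o(t^2)\le\tfrac K2t^2+o(t^2).$$

In (2.4), the last term equals $\frac K2t^2+o(t^2)$. By (2.5), the blocks other than $j$ contribute at least $-o(t^2)$. Therefore $w_j(t)=v_j(t)$ satisfies (2.8).

Now suppose that there are $m+1$ such indices. Their directions satisfy a nontrivial relation $\sum_j\alpha_js_j=0$. Put $v_j=w_j(\alpha_jt)$ for these indices and $v_j=0$ for the others. Then $\sum_jv_j=o(t)$, so $D(v)\le o(t^2)$, whereas $\|v\|=\|\alpha\||t|+o(t)$. This contradicts (2.7). ∎

Quadratic growth under a generic linear perturbation, as in (2.7), is a known phenomenon; see [10]. The additional step is (2.8), which needs no smoothness of the blocks.

**2.2. Counting strict local minimizers.** We work with two kinds of blocks.

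- A *small block* has a nonempty compact semialgebraic set $S$, given by a quantifier-free formula, and a polynomial $q$. The dimension and all degrees are bounded by a fixed constant. The block is *unimodal* if $\{x\in S:q(x)+w^\top x\le t\}$ is connected for all $w$ and $t$. For these blocks we set $\pi(h)=1$.
- A *diagonal block* has the unit ball of $\mathbb R^n$ as $S$, for any $n$, and $q(x)=g^\top x+\frac12x^\top Ax$. Here $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_1\le\dots\le a_n$, and every $g_i$ is nonzero. We set $g(h)=g+U^\top h$ and $\pi(h)=\prod_ig_i(h)$, which is a nonzero polynomial.

A *KKT point* of a diagonal block at $h$ is a point $x\in S$ satisfying

$$(A+\lambda I)x=-g(h),\qquad\lambda(1-\|x\|)=0 \tag{2.9}$$

for some $\lambda\ge0$. If $\pi(h)\ne0$, then $A+\lambda I$ is nonsingular, and $\|x\|^2$ equals

$$\psi(\lambda)=\sum_{i=1}^n\frac{g_i(h)^2}{(a_i+\lambda)^2}.$$

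LEMMA 2.2. *Let $\pi(h)\ne0$. The function $f+\langle h,\cdot\rangle$ has at most one strict local minimizer for a unimodal small block or a noncritical diagonal block, and at most two for a critical diagonal block. For a diagonal block, each strict local minimizer $z$ satisfies $(z,f(z))=(Ux,q(x))$ for a KKT point $x$.*

*Proof.* For a unimodal block, each sublevel set of $f+\langle h,\cdot\rangle$ is the image under $U$ of a connected set. A strict local minimizer is isolated in the sublevel set at its own value. It is therefore the only point of that set, that is, the unique global minimizer.

For a diagonal block, let $x$ attain the minimum (2.2) at $z$. Then $x$ is a local minimizer of $q(x)+h^\top Ux$ on the ball, and hence a KKT point. It remains to count such local minimizers, which we do following Martínez [15].

If $A+\lambda I\succ0$, then $x$ is the unique global minimizer. Otherwise $A+\lambda I$ has a negative eigenvalue. In that case $\|x\|=1$, and the second-order necessary condition says that $A+\lambda I$ is positive semidefinite on $x^\perp$. Thus $a_1<-\lambda<a_2$, where $a_2=\infty$ if $n=1$. Since $\lambda\ge0$, the block is critical.

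The vector $w=(A+\lambda I)^{-1}x$ is orthogonal to $x^\perp$ with respect to $A+\lambda I$. If $x^\top w>0$, then $A+\lambda I$ would be positive semidefinite on all of $\mathbb R^n$. Hence $\psi'(\lambda)=-2x^\top w\ge0$. As $\psi$ is strictly convex on $(-a_2,-a_1)$, at most one point of this interval has $\psi=1$ and $\psi'\ge0$. ∎

## 3. Eigenvalue-based approximation of local minimizers.

By Section 2, the vector $y\in\mathbb R^m$ determines almost all blocks up to one or two choices. The blocks are algebraic functions of $y$, however, and their sum can have degree exponential in $N$. We therefore replace them by rational functions, whose degrees only add under summation.

PROPOSITION 3.1. *Consider a unimodal small block or a diagonal block with rational data, and let $\delta\in(0,1)$ and $H\ge1$. In time polynomial in the size of the data and $\log(H/\delta)$, one can compute*

(i) *a quantifier-free formula for $\operatorname{epi}f$;*

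(ii) *a list of rational maps $\xi_1,\xi_2,\dots$ from $\mathbb R^m$ to $\mathbb R^{m+1}$ with the following property. If $\|h\|\le H$, $\pi(h)\ne0$, and $z$ is a strict local minimizer of $f+\langle h,\cdot\rangle$, then some $\xi_a$ is defined at $h$ and $\|\xi_a(h)-(z,f(z))\|\le\delta$.*

Given (i), the statement "$z$ is a strict local minimizer of $f+\langle h,\cdot\rangle$ and $t=f(z)$" is a first-order formula of polynomial size in a fixed number of variables. The rest of this section proves the proposition.

**3.1. Roots of polynomials of bounded degree.** The idea of the next lemma is that a logarithmic number of Newton steps produces a rational function of polynomial degree. The corresponding operation count is due to Renegar [17].

LEMMA 3.2. *Fix $d$. Given an integer $L\ge1$, one can compute in time polynomial in $L$ a list of rational functions of $d+1$ variables with the following property. If $P\ne0$ is a real polynomial of degree at most $d$, and $\lambda$ is a real root with $|\lambda|\le2^L$, then some member of the list is defined at the coefficient vector of $P$ and has a value within $2^{-L}$ of $\lambda$.*

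*Proof.* We use induction on $d$, the case $d=0$ being vacuous. Call $0$ and the real roots of the nonzero derivatives $P',P'',\dots$ *anchors*. Let $\alpha$ be an anchor nearest to $\lambda$, and put $\rho=|\lambda-\alpha|\le2^L$. By induction, we have a list that approximates $\alpha$ to within any desired constant multiple of $2^{-L}$. This settles the case $\rho\le2^{-L-1}$.

Otherwise, we claim that for a constant $C\ge1$ depending only on $d$,

$$|P''(t)|\le(C/\rho)|P'(t)|\qquad\text{whenever }|t-\lambda|\le\rho/2. \tag{3.1}$$

For $1\le i\le\deg P$, let $J_i$ be the open interval with center $\lambda$ and radius $\rho(\frac12+\frac i{2d})$. It contains no anchor. We show by descending induction that $|P^{(i+1)}|\le(C_i/\rho)|P^{(i)}|$ on $J_i$, starting from $C_{\deg P}=0$.

Let $t\in J_i$ and $\ell=\rho/(2d+C_{i+1})$. On $[t-\ell,t+\ell]\subset J_{i+1}$, the function $\log|P^{(i+1)}|$ has Lipschitz constant $C_{i+1}/\rho$. Thus $|P^{(i+1)}|\ge|P^{(i+1)}(t)|/3$ there. Since $P^{(i)}$ has no zero in this interval, $|P^{(i)}(t)|\ge\ell|P^{(i+1)}(t)|/3$. We may therefore take $C_i=3(2d+C_{i+1})$, and (3.1) follows.

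By (3.1) and Taylor's formula, a Newton step $t\mapsto t_+$ from a point with $|t-\lambda|\le\rho/(4C)$ satisfies $|t_+-\lambda|\le(C/\rho)|t-\lambda|^2$. After $\lceil\log_2L\rceil$ steps, the error is at most $4^{-L}\rho\le2^{-L}$.

A suitable starting point occurs among the values $\tilde\alpha\pm\tilde\rho$. Here $\tilde\alpha$ runs over the list for the anchors, and $\tilde\rho$ runs over the $O(L)$ binary floating-point numbers in $[2^{-L-1},2^L]$ with a suitable fixed mantissa length. Each Newton step multiplies degrees and coefficient lengths by at most a constant. Hence the resulting rational functions have size polynomial in $L$. ∎

*Proof of Proposition* 3.1 *for small blocks.* Part (i) is quantifier elimination.

For (ii), let $\Gamma_i$ be the set of pairs $(h,t)$ such that $t$ is the $i$th coordinate of $(z,f(z))$ for a strict local minimizer $z$. Quantifier elimination describes $\Gamma_i$ by polynomials $P(h,t)$ of bounded degree. By Lemma 2.2, each fiber of $\Gamma_i$ has at most one point. Hence at each $(h,t)\in\Gamma_i$, one of the polynomials $P(h,\cdot)$ is nonzero and vanishes at $t$. Otherwise all signs would be constant near $t$, and the fiber would contain an interval.

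A bound on $|t|$ of polynomial bit length can be computed, again by quantifier elimination. Substitute the coefficients of each $P(h,\cdot)$ into the list of Lemma 3.2, and discard functions whose denominator vanishes identically. Combining the lists for the $m+1$ coordinates in all ways gives (ii). ∎

**3.2. The value function of a diagonal block.** We prove (i). Let $z$ lie in the range of $U$, let $x_0=U^+z$ be the minimum-norm solution of $Ux=z$, and let the columns of $Z$ be a rational basis of the null space of $U$. For $\lambda\ge0$ with $Z^\top(A+\lambda I)Z\succ0$, define

$$\mathcal L(\lambda,z)=\min_{x=x_0+Zw}\Big(q(x)+\frac\lambda2(\|x\|^2-1)\Big).$$

This is a rational function of $(\lambda,z)$ that can be computed in polynomial time.

We claim that $f(z)=\sup_\lambda\mathcal L(\lambda,z)$. Clearly $\mathcal L\le f$. If $\|x_0\|<1$, then (2.2) is a TRS in $w$. Its optimality conditions [1, Thm. 1.1] give a multiplier $\lambda_*$ such that every $\lambda>\lambda_*$ is admissible and $\mathcal L(\lambda,z)\ge f(z)-(\lambda-\lambda_*)/2$. If $\|x_0\|\ge1$, then as $\lambda\to\infty$,

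$$\mathcal L(\lambda,z)=q(x_0)+\tfrac\lambda2(\|x_0\|^2-1)+O(1/\lambda)\longrightarrow f(z).$$

Positive definiteness can be expressed by leading principal minors. Thus $f(z)\le t$ is a formula of polynomial size with one quantified variable, and (i) follows.

**3.3. The KKT points of a diagonal block.** We prove (ii). By Lemma 2.2, it suffices to approximate every KKT point $x$ to a given accuracy $\theta\in(0,1)$, in time polynomial in the data and $\log(H/\theta)$. We then apply the map $x\mapsto(Ux,q(x))$.

Lemma 3.2 does not apply directly, because $\psi(\lambda)=1$ is an equation of degree $2n$. We use instead the matrix of [1, 11],

$$M(h)=\begin{bmatrix}-A&g(h)g(h)^\top\\ I&-A\end{bmatrix},\qquad\det(\lambda I-M(h))=(1-\psi(\lambda))\prod_i(a_i+\lambda)^2. \tag{3.2}$$

Let $\Lambda\ge2$ bound $\|g(h)\|$ for $\|h\|\le H$, all $|a_i|$, and all $1/|a_i-a_l|$ with $a_i\ne a_l$. Put $\beta=\theta^2/(100\Lambda)$.

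If $\lambda=0$ in (2.9), then $x=-A^{-1}g(h)$ is already rational in $h$. We may thus assume $\|x\|=1$. Let $a$ be a diagonal entry of $A$ nearest to $-\lambda$, and put $\rho=|\lambda+a|$. From $1=\|x\|\le\|g(h)\|/\rho$ we get $0<\rho\le\Lambda$. There are two cases.

*The nearly hard case $\rho\le\beta$.* Here we perturb the hard-case formula of [1, Sec. 4]. Let $J=\{i:a_i=a\}$, and put $\bar x_i=-g_i(h)/(a_i-a)$ for $i\notin J$. Since

$$\bar x_i=x_i\Big(1+\frac{\lambda+a}{a_i-a}\Big),$$

we have $\|\bar x-x_{J^c}\|\le\Lambda\beta$.

Choose $l\in J$ with $|g_l(h)|$ largest, and put $w=g_J(h)/g_l(h)$, so that $1\le\|w\|^2\le n$. Then $x_J=\tau w$ for a real $\tau$ with $\tau^2=(1-\|x_{J^c}\|^2)/\|w\|^2$. The rational function

$$T(h)=\frac{1-\|\bar x\|^2+3\Lambda\beta}{\|w\|^2}$$

satisfies $0\le T(h)-\tau^2\le6\Lambda\beta/\|w\|^2$. Hence one of the vectors $\pm\sqrt{T(h)}\,w$ is within $\sqrt{6\Lambda\beta}\le\theta/4$ of $x_J$. We approximate the square root to within $\theta/(2n)$ by applying Lemma 3.2 to $t^2-T(h)$. Doing so for all choices of $a$ and $l$ covers this case.

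*The case $\rho>\beta$.* Let $\mathcal D$ be the complex disc with center $\lambda$ and radius $\rho/10$. For $\zeta\in\mathcal D$, each ratio $(a_i+\zeta)/(a_i+\lambda)$ is within $1/10$ of $1$, so $(a_i+\zeta)^{-4}$ has positive real part. Thus $\operatorname{Re}\psi''>0$ on $\mathcal D$.

By the Hermite–Genocchi formula, no second divided difference of $\psi$ with nodes in $\mathcal D$ vanishes. Consequently $\psi-1$ has at most two zeros in $\mathcal D$, counted with multiplicity. By (3.2), the eigenvalues of $M(h)$ in $\mathcal D$ are $\lambda$ and at most one more, $\lambda'$. The latter is real, since nonreal eigenvalues come in conjugate pairs.

Let $\sigma=-a\pm\tilde\rho$ satisfy $|\sigma-\lambda|\le\rho/1000$, where $\tilde\rho$ is a floating-point number with fixed mantissa length. Let $r_1\in[\rho/400,\rho/200]$ be a power of two. Because $\beta<\rho\le\Lambda$, the pair $(\sigma,r_1)$ belongs to a set of polynomial size that does not depend on $h$.

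The two annuli $\{r/2<|\zeta-\sigma|<2r\}$ with $r\in\{r_1,4r_1\}$ are disjoint, surround $\lambda$, and lie in $\mathcal D$. One of them therefore contains no eigenvalue. For the corresponding $r$, define

$$\mu_e(h)=\operatorname{tr}\Big[M(h)^e\Big(I+\big((M(h)-\sigma I)/r\big)^\ell\Big)^{-1}\Big],\qquad e=1,2.$$

These are discretized contour moments, as in [9, 20]. They are rational functions of $h$, computable in time polynomial in $\ell$ and the data.

At each eigenvalue, the factor $1/(1+((\zeta-\sigma)/r)^\ell)$ is within $2^{1-\ell}$ of $1$ if $|\zeta-\sigma|<r$, and within $2^{1-\ell}$ of $0$ otherwise. Since $\|M(h)\|\le2\Lambda^2$, the number $\mu_e(h)$ is within $16n\Lambda^42^{-\ell}$ of the sum of the $e$th powers of the enclosed eigenvalues.

If only $\lambda$ is enclosed, then $\mu_1$ approximates it. If $\lambda'$ is also enclosed, then $\mu_1$ approximates $\lambda+\lambda'$, and $2\mu_2-\mu_1^2$ approximates $(\lambda-\lambda')^2$. We add an error bound to the latter so that it is nonnegative, and approximate its two square roots by Lemma 3.2. One of them approximates $\lambda-\lambda'$, and averaging it with $\mu_1$ approximates $\lambda$.

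For $\ell$ of polynomial size, we thus obtain a list containing a function $\tilde\lambda(h)$ with $|\tilde\lambda-\lambda|\le\beta\theta/2$. The vector $\tilde x=-(A+\tilde\lambda I)^{-1}g(h)$ satisfies

$$|\tilde x_i-x_i|=|x_i|\,\frac{|\tilde\lambda-\lambda|}{|a_i+\tilde\lambda|}\le\theta|x_i|.$$

This completes the proof of Proposition 3.1. ∎

## 4. Algorithm for the coupled problem.

**4.1. Reduction to a fixed number of variables.** Theorem 2.1 holds for almost every $c$, and the exceptional set depends on the unknown point $b$. The next proof avoids this difficulty by choosing $c$ in general position with respect to the rational approximations only.

PROPOSITION 4.1. *Suppose that every block is a unimodal small block or a diagonal block, and that $k$ diagonal blocks are critical. Let $\eta\in(0,1)$. In time $2^k$ times a polynomial in the input size and $\log(1/\eta)$, one can construct a family of semialgebraic systems. Each has polynomial size and at most $m+2m(m+1)$ variables, and comes with rational maps $(z_j,t_j)$, $1\le j\le N$, of its variables. They have the following properties.*

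(i) *At every solution of every system, each $(z_j,t_j)$ is within $\eta$ of $\operatorname{epi}f_j$.*

(ii) *For any points $z_j^0\in U_jS_j$, some solution of some system satisfies*

$$\Big\|\sum_jz_j-\sum_jz_j^0\Big\|\le\eta,\qquad\sum_jt_j\le\sum_jf_j(z_j^0)+\eta.$$

*Proof.* Let $R\ge1$ bound $|q_j(x)|$ and $\|U_jx\|$ on $S_j$ for all $j$. Put $\delta=\eta^2/(50NR)$ and $H=2NR/\delta+2$, and compute the lists $(\xi_{j,a})_a$ of Proposition 3.1.

*Selecting from the lists.* Let $\Omega_{j,a}$ be the set of $h$ with $\pi_j(h)\ne0$ for which the following holds. For some strict local minimizer $z$ of $f_j+\langle h,\cdot\rangle$, the index $a$ is the least one such that $\xi_{j,a}(h)$ is defined and within $\delta$ of $(z,f_j(z))$.

By Lemma 2.2, each $h$ lies in at most two of the sets $\Omega_{j,a}$ if block $j$ is critical, and in at most one otherwise. Compute quantifier-free formulas for these sets. Let $\mathcal P_j$ consist of the nonzero polynomials in these formulas, the denominators of the $\xi_{j,a}$, and $\pi_j$. Let $P_j$ be the product of the members of $\mathcal P_j$.

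*Choosing $c$.* We construct rational vectors $c_j$ with $\|c_j\|\le\delta$ such that

$$\text{for every }y\in\mathbb R^m,\quad P_j(y+c_j)=0\text{ for at most }m\text{ indices }j. \tag{4.1}$$

For a set $J$ of $m+1$ indices, consider the tuples $(c_j)_{j\in J}$ for which these $m+1$ equations have a common solution $y$. They form the image of $\mathbb R^m\times\prod_{j\in J}\{P_j=0\}$ under the map $(y,(h_j))\mapsto(h_j-y)$. Its dimension is at most

$$m+(m+1)(m-1)<m(m+1).$$

Compute a quantifier-free formula for this set. Since the set has empty interior, the product $F_J$ of the nonzero polynomials in the formula vanishes on it.

There are at most $N^{m+1}$ polynomials $F_J$. Take a grid in $[0,\delta/m]$ with more points than the sum of their degrees. Fix the coordinates of $c$ one at a time from this grid, each time keeping every $F_J$ from becoming identically zero. The result satisfies (4.1).

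*The systems.* Enumerate

- the sets $I\subset\{1,\dots,N\}$ with $|I|\le2m$;
- the sign vectors realized on $\mathbb R^m$ by the polynomials $P(y+c_j)$, for $P\in\mathcal P_j$ and $1\le j\le N$;
- the tuples $(a_j)_{j\notin I}$ for which the sign vector implies $y+c_j\in\Omega_{j,a_j}$ for all $j\notin I$.

The first two items offer polynomially many choices, and for each of these the third offers at most $2^k$.

The corresponding system has variables $y$ and $(z_j,t_j)_{j\in I}$. It requires $y$ to realize the sign vector, and $(z_j,t_j)\in\operatorname{epi}f_j$ for $j\in I$. For $j\notin I$ we define $(z_j,t_j)=\xi_{j,a_j}(y+c_j)$. Property (i) follows from the definition of $\Omega_{j,a}$.

*Proof of* (ii). Put $b=\sum_jz_j^0$ and $K=1/\delta$. Choose a sequence $c'\to c$ along which Theorem 2.1 applies and $\|c_j'\|\le2\delta$. Let $z'$ and $y'$ be the corresponding minimizers and multipliers. From $\Phi_{c'}(z')\le\Phi_{c'}(z^0)$ we get

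$$\sum_jf_j(z_j')\le\sum_jf_j(z_j^0)+4NR\delta,\qquad\Big\|\sum_jz_j'-b\Big\|^2\le12NR\delta. \tag{4.2}$$

Moreover $\|y'\|\le2NR/\delta$, so $\|y'+c_j'\|\le H$.

Pass to a subsequence on which $y'\to y$ and the set $I_1$ of exceptional indices in Theorem 2.1 is constant. Put

$$I=I_1\cup\{j:P_j(y+c_j)=0\}.$$

By (4.1), $|I|\le2m$. For $j\notin I$, the point $y+c_j$ has a neighborhood on which the members of $\mathcal P_j$ have constant nonzero signs, and on which every $\xi_{j,a}$ varies by at most $\delta$. Fix a term of the sequence for which each $y'+c_j'$ lies in this neighborhood.

For $j\notin I$, the point $z_j'$ is a strict local minimizer and $\pi_j(y'+c_j')\ne0$. By Proposition 3.1, there is a least index $a_j$ such that $\xi_{j,a_j}(y'+c_j')$ is within $\delta$ of $(z_j',f_j(z_j'))$. Then $y'+c_j'\in\Omega_{j,a_j}$. Since the signs agree, $y+c_j\in\Omega_{j,a_j}$ as well, and

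$$\|\xi_{j,a_j}(y+c_j)-(z_j',f_j(z_j'))\|\le2\delta.$$

Thus $y$, together with $(z_j',f_j(z_j'))_{j\in I}$, solves one of the systems. By (4.2), the two errors in (ii) are at most $\sqrt{12NR\delta}+2N\delta\le\eta$ and $4NR\delta+2N\delta\le\eta$. ∎

**4.2. Obtaining the solution.** We can now prove the algorithmic result in its general form.

THEOREM 4.2. *Fix $m$. Suppose that* (2.1) *has rational data, and that each block is either a unimodal small block or a TRS* (1.1) *of any dimension. Let $k$ be the number of critical TRS blocks, and let $\varepsilon\in(0,1)$. There is a deterministic algorithm that either correctly reports that* (2.1) *is infeasible, or returns points $x_j\in S_j$ with*

$$\varphi_i\Big(\sum_jU_jx_j\Big)\le\varepsilon\quad(1\le i\le s),\qquad\sum_jq_j(x_j)+\varphi_0\Big(\sum_jU_jx_j\Big)\le\mathrm{OPT}+\varepsilon.$$

*Here $\mathrm{OPT}$ is the optimal value of* (2.1)*, or $+\infty$ if it is infeasible. The bit complexity is $2^k$ times a polynomial in the input size and $\log(1/\varepsilon)$. The point $x_j$ is rational for a TRS block and algebraic for a small block.*

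*Proof.* Let $R\ge1$ bound $|q_j(x)|$ and $\|U_jx\|$ on $S_j$ for all $j$. Let $G\ge1$ be a Lipschitz constant for $\varphi_0,\dots,\varphi_s$ on the ball of radius $N(R+1)$. Put $\eta=\varepsilon^2/(441G^2N^2R)$.

For each TRS block, substitute $p=Wx$, where $W^\top BW=\Delta^2I$ and $W^\top AW$ is diagonal. Each column of $W$ can be computed exactly in polynomial time, by linear algebra over the field generated by one eigenvalue, followed by one square root.

Round the diagonal entries upward to a fine grid containing $0$. This keeps equal entries equal and nonnegative entries nonnegative, so it creates no critical block. Round the other data to rationals, with every entry of the linear term nonzero. With polynomially many bits, $(Ux,q(x))$ changes by at most $\eta/N$ on the unit ball.

Apply Proposition 4.1 to the rounded blocks. Its conclusions then hold for the original blocks with $2\eta$ in place of $\eta$. Add the constraints $\varphi_i(\sum_jz_j)\le2G\eta$, $1\le i\le s$, to each system. The sizes remain polynomial, because a sum of $N$ rational functions of polynomial size in a fixed number of variables has polynomial size.

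If no system has a solution, then (2.1) is infeasible by (ii). Otherwise, use bisection to find a solution that minimizes $\sum_jt_j+\varphi_0(\sum_jz_j)$ over all systems to within $\eta$. By (ii), its value is at most $\mathrm{OPT}+5G\eta$.

For each $j$, compute a rational $\hat z_j$ within $\eta$ of $z_j$. Then find $x_j\in S_j$ that minimizes

$$q_j(x)+\eta^{-1}\|U_jx-\hat z_j\|^2 \tag{4.3}$$

to within $\eta$. For a small block, this problem has fixed dimension. For a TRS block it is an ordinary TRS, which can be solved in polynomial time, for instance by [6] followed by a slight scaling toward the origin.

By (i), some $x\in S_j$ has $q_j(x)\le t_j+2\eta$ and $\|U_jx-\hat z_j\|\le3\eta$. Comparison with this point in (4.3) gives

$$q_j(x_j)\le t_j+12\eta,\qquad\|U_jx_j-z_j\|\le\eta+\sqrt{\eta(2R+10\eta)}\le4\sqrt{R\eta}.$$

Each constraint violation, and the excess over $\mathrm{OPT}$, is therefore at most $21GN\sqrt{R\eta}=\varepsilon$. ∎

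Theorem 1.1(a) is the case $s=0$ with TRS blocks only.

**4.3. Pseudocode.** Algorithm 4.1 summarizes the steps.

**Algorithm 4.1** Solve the coupled problem (2.1).

```
1: Diagonalize and round each TRS block.
2: List rational approximations of the strict local minimizers of each
   block, using the matrix (3.2) for TRS blocks.
3: Choose shifts c_1, ..., c_N that satisfy (4.1).
4: For each set I of at most 2m free blocks, each sign vector, and each
   choice of branches, solve the system of Proposition 4.1 with the
   relaxed side constraints. Keep the best solution, or report
   infeasibility if there is none.
5: Recover each block separately from (4.3).
```

## 5. When the "hard case" is hard.

**5.1. Two solutions encode a bit.** The following reduction adapts that of Sahni [18].

LEMMA 5.1. *Let $S$ be compact, and let $u\ne v$ be points of $S$. Suppose that a continuous function $F$ satisfies, for some $\kappa>0$,*

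$$F(u)=F(v)=0,\qquad F(x)\ge\kappa\min\{\|x-u\|^2,\|x-v\|^2\}\quad(x\in S). \tag{5.1}$$

*Let $\ell$ be an affine function with $\ell(u)=1$ and $\ell(v)=-1$. Let $a_1,\dots,a_N$ be positive integers, and let $0<\theta\le\kappa/(\|\nabla\ell\|^2\|a\|^2)$. Then*

$$\min_{x\in S^N}\ \sum_jF(x_j)+\theta\Big(\sum_ja_j\ell(x_j)\Big)^2 \tag{5.2}$$

*equals $0$ if $\sum_j\pm a_j=0$ for some choice of signs, and is at least $\theta/2$ otherwise.*

*Proof.* In the first case, take each $x_j\in\{u,v\}$ according to the signs.

In the second case, let $r_j$ be the distance from $x_j$ to $\{u,v\}$, and let $\sigma_j=\pm1$ be the value of $\ell$ at a nearest of these two points. Then

$$1\le\Big|\sum_ja_j\sigma_j\Big|\le\Big|\sum_ja_j\ell(x_j)\Big|+\|\nabla\ell\|\,\|a\|\,\|r\|.$$

The squares of the two terms on the right sum to at least $1/2$. The objective in (5.2) is at least $\theta$ times this sum. ∎

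Suppose that $F$ is a fixed polynomial and that $F$ and $\ell$ have algebraic coefficients. Choose a rational $\theta$ of polynomial bit length. Rounding the irrational coefficients to polynomially many bits changes the objective of (5.2) by at most $\theta/20$ on $S^N$. The coupling term still has a positive semidefinite Hessian of rank one. Solving the rounded problem with $\varepsilon=\theta/20$ therefore decides the NP-complete problem PARTITION.

*Proof of Theorem* 1.1(b). In diagonalizing coordinates, the block is the unit ball with objective $\frac12\sum_ia_ix_i^2$, where $a_1<0$ and $a_1<a_i$ for $i\ge2$. Subtracting its minimum gives

$$F(x)=\tfrac12|a_1|(1-\|x\|^2)+\tfrac12\sum_{i\ge2}(a_i-a_1)x_i^2.$$

This is at least a positive multiple of $1-x_1^2$. The squared distance from $x$ to the nearer of $\pm e_1$ is at most $2(1-|x_1|)\le2(1-x_1^2)$. Hence (5.1) holds with $v=-u$, also in the original coordinates. We can take $\ell$ linear, so that the instance has $g=0$.

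The reduction uses one critical block per integer. Under the exponential time hypothesis, PARTITION with $N$ integers cannot be solved in time $2^{o(N)}$ times a polynomial. This follows from the sparsification lemma [14], since the standard reduction from 3-SAT uses linearly many integers in the number of variables and clauses. ∎

**5.2. A disconnected sublevel set produces a two-point hard case.** The algorithm needs all sublevel sets to be connected, whereas the reduction needs two *global* minimizers. The next lemma shows that one of the two always applies to (1.4).

LEMMA 5.2. *Let $S$ be compact and $q$ continuous. Suppose that $Q(x)=q(x)+w^\top x+\frac\gamma2\|x\|^2$, with $\gamma\ge0$, has a disconnected sublevel set on $S$. Then* (5.1) *holds for some $u\ne v$ in $S$, some $\kappa>0$, and some function*

$$F(x)=q(x)+w'^\top x+\tfrac{\gamma'}2\|x\|^2-t',\qquad\gamma'>0.$$

*Proof.* The sublevel set $\{x\in S:Q(x)\le t\}$ is covered by two disjoint open sets, both of which meet it. By compactness, they also cover the sublevel set at some level $\bar t>t$. Put $\omega=\bar t-Q$. Then $\{x\in S:\omega(x)\ge0\}$ is a disjoint union of compact sets $C_1$ and $C_2$, each containing a point where $\omega>0$.

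Let $(u,v)\in C_1\times C_2$ attain

$$\mu=\max_{x\in C_1,\ x'\in C_2}\frac{\omega(x)\,\omega(x')}{\|x-x'\|^2}>0,$$

and define

$$F(x)=\frac{\mu\|x-u\|^2}{\omega(u)}+\frac{\mu\|x-v\|^2}{\omega(v)}-\omega(x).$$

This function has the required form.

For $x\in C_1$, maximality gives $\omega(x)\le\mu\|x-v\|^2/\omega(v)$, with equality at $x=u$. Hence $F(u)=0$ and $F(x)\ge\mu\|x-u\|^2/\omega(u)$ on $C_1$. By symmetry, $F(v)=0$ and $F(x)\ge\mu\|x-v\|^2/\omega(v)$ on $C_2$. On the rest of $S$ we have $\omega<0$, so both lower bounds hold. ∎

*Proof of Theorem* 1.2. Suppose that $(S,q)$ has no two-point hard case. By Lemma 5.2, each block objective $q(x)+g_j^\top x+\frac\gamma2\|x\|^2$ is unimodal on $S$. Theorem 4.2 applies with $k=0$ and gives (a).

If there is a two-point hard case, its two minimizers form a disconnected sublevel set. Lemma 5.2 then supplies $F,u,v,\kappa$. Their existence is a first-order statement with rational coefficients, so by the Tarski–Seidenberg transfer principle they may be chosen algebraic. After rounding, and up to an additive constant, (5.2) is an instance of (1.4) with $E\succeq0$ of rank one. This proves (b). ∎

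**5.3. Which trust regions are tractable?** A set has the *spherical two-piece property* of Banchoff [3] if its intersection with every closed ball, closed half-space, and complement of an open ball is connected.

COROLLARY 5.3. *Fix a nonempty compact semialgebraic set $S$ defined over $\mathbb Q$. Consider minimizing over $S^N$, to accuracy $\varepsilon$, a quadratic with Hessian $\gamma I+E$, where $\gamma$ may have either sign. If $S$ has the spherical two-piece property, this takes time polynomial in the input size and $\log(1/\varepsilon)$ for every fixed bound on $\operatorname{rank}E$. Otherwise it is NP-hard for $\operatorname{rank}E=1$.*

*Proof.* After scaling the objective, we may assume $\gamma\ge-1$. The problem is then (1.4) with $q(x)=-\frac12\|x\|^2$. The sublevel sets in Lemma 5.2 are exactly the intersections in the definition above. Hence the spherical two-piece property is equivalent to the absence of a two-point hard case. ∎

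To apply the corollary, one checks whether $\frac\gamma2\|x\|^2-\langle w,x\rangle$ can have exactly two minimizers on $S$.

*Balls, spheres and spherical shells in dimension at least two are tractable.* If $w\ne0$, each minimizer lies on the ray through $w$. Along that ray the objective is strictly convex or strictly decreasing, so the minimizer is unique. If $w=0$, the set of minimizers is rotation invariant. In particular, $\min\{\|Cx-b\|^2:x\in\mathbb C^N,\ |x_j|=1\}$ is solvable in polynomial time when $C$ has a fixed number of rows.

*Every polytope other than a point is hard.* Let $[u,v]$ be an edge. Add $-\|x-(u+v)/2\|^2$ to a large multiple of a linear function that is minimized exactly on this edge. The sum is minimized exactly at $u$ and $v$.

*The spectral-norm ball of real $a\times b$ matrices, for fixed $a\ge b$, is tractable if $a>b$ and hard if $a=b$.* For $\gamma\ge0$, the minimizers form a convex set. For $\gamma<0$, they are the polar factors of the matrix $w$. If $w$ has rank $r$, these correspond to the orthonormal $(b-r)$-frames in $\mathbb R^{a-r}$. They form a connected set if $a>b$, and exactly two points if $a=b=r+1$.

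## 6. Comparison with existing methods.

**6.1. Convex relaxations.** Tractability results for nonconvex quadratic problems often show that a convex relaxation is exact, through topological conditions [8, 16] or a spectral gap [22]. Theorem 4.2 does not require the convexification of the blocks to be exact. For instance, the minimum of $\|2x_1+x_2\|^2$ over two unit circles is $1$, whereas over two discs it is $0$. The estimates in [2, 23] bound gaps of this kind. For unimodal small blocks, Algorithm 4.1 reduces the error to any $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$.

**6.2. Algebraic and eigenvalue methods.** For (1.3), the number of constraints enters the exponent of the methods in [4, 6, 12]. In Theorem 1.1 it enters polynomially, apart from a factor of two for each critical block.

The approximation in Section 3 addresses a real obstruction. Minimize $\sum_jg_j^\top p_j$ over $N$ unit discs, with integer vectors $g_j$ whose squared lengths are distinct primes. The optimal value $-\sum_j\|g_j\|$ has degree $2^N$ over $\mathbb Q$. It is therefore not an eigenvalue of any regular rational pencil of smaller size.

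## 7. Discussion.

For a single TRS, the two-solution hard case costs one additional step. Under fixed-rank coupling it is exactly what separates the polynomial-time cases from the NP-hard ones, both in (1.3) and in (1.4).

Some restriction on the rank is necessary. A perturbation of rank one per block turns the noncritical blocks $A_j=-I_2$ into critical ones, so (1.3) with unrestricted rank is NP-hard even when $k=0$.

The results are complexity theorems, and we make no claim of practical efficiency. The degree of the polynomial bound depends on $m$ and, for small blocks, on their dimension and degrees. Two questions remain open. First, the hardness proof for Theorem 1.2 uses the term $\gamma I$, and we have not classified the blocks that are tractable when only $\gamma=0$ is allowed. Second, it would be useful to replace the real algebraic subroutines by a numerical search over $y$ that calls the eigenvalue solver of [1] on each block.
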